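# Elementary Proofs for Likelihood Free Inference using Mixtures of Experts

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give short, self-contained proofs of the two theorems of Forbes, Nguyen and Nguyen on Mixture of Experts (MoE) surrogate likelihoods. Their main quantitative result, a Hellinger rate of order $(\log N/N)^{1/2}$, follows from one grid and Markov's inequality. The proof needs no chaining, brackets, integrable envelope or truncation, because the square root of the true density is integrable. Their posterior consistency theorem follows from a telescoping sum and dominated convergence, without any law of large numbers.**

***Index Terms*—Likelihood Free Inference, Mixture of Experts, Maximum Likelihood, Hellinger Distance, Posterior Consistency**

## I. Introduction

When a model can be simulated but its likelihood cannot be evaluated, Bayesian inference may proceed with a surrogate likelihood learned from simulations. *Synthetic likelihood* methods take this surrogate to be Gaussian [10], [17]. Forbes, Nguyen and Nguyen [2] instead fit a Gaussian-gated Mixture of Experts (MoE) to $N$ simulations. They show that the resulting posterior is consistent [2, Thm. 1]. They also show that a well-specified surrogate converges at a nearly parametric rate [2, Thm. 2].

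In this work, we reprove both theorems. Our main target is the rate, whose original proof rests on empirical process theory. The shortest approach that we know of for such rates dominates the model by finitely many functions of mass close to one, and then applies Markov's inequality to each [3], [6]. The model-specific work lies in constructing those functions and estimating their mass.

We show that this work can be dropped. We dominate the square root of each fitted density by the square root of a density from a grid, *plus a constant*. The dominating function has infinite mass. This does no harm, since it is only ever integrated against the square root of the true density, which is integrable.

## II. Maximum likelihood surrogates

Let $\Pi$ be a prior on $\mathbb T\subset\mathbb R^p$, with density $\pi$ with respect to a measure $\lambda$. Given $\theta\sim\Pi$, a simulator produces data $\mathbf X_n\in\mathbb X^n$, which are reduced to a summary $\eta(\mathbf X_n)\in\mathbb R^d$. The size $n$ is fixed throughout. Let $Z,Z_1,Z_2,\dots$ be independent copies of $(\theta,\eta(\mathbf X_n))$.

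Consider positive conditional densities $h_\Psi(\eta|\theta)$ on $\mathbb R^d$, indexed by $\Psi\in\mathcal X$. We write $h_\Psi(z)$ when $z=(\theta,\eta)$. A maximum conditional likelihood estimator (MCLE) is a measurable function of $(Z_1,\dots,Z_N)$ satisfying

$$\hat\Psi_N\in\arg\max_{\Psi\in\mathcal X}\sum_{j=1}^N\log h_\Psi(Z_j).\tag{1}$$

### A. Original proofs

In [2], the rate is deduced from the bracketing entropy bounds of [8, Lems. 4.3 and 4.6] and a conditional version of [13, Thm. 7.4], a theorem proved by chaining and peeling. A related rate for the joint density appears in [7, Prop. 2].

Consistency is deduced in [2] from a uniform strong law of large numbers and a convergence theorem for empirical optimizers, both taken from [12], followed by Scheffé's theorem.

### B. Shorter known arguments

Applying Markov's inequality to the square root of a likelihood ratio, and summing over a finite family, is classical (see, *e.g.*, [16], [19]). We use this idea too. The known variants differ in how they pass from the estimator to a finite family.

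One approach uses upper brackets at a single scale, as in [3]. The work closest to ours is [6, Thm. 5.2 and App. E], which treats softmax gates and scalar experts with a known common variance. It builds an upper likelihood cover and controls its excess mass by a Gaussian exponential moment (see also [9, App. G]). Brackets can also be obtained from an integrable envelope for the gradient [14, Ex. 19.7]. On a sample space of finite measure, they can be obtained by adding a constant to a uniform net.

Another approach uses a net on a large bounded region and treats the observations outside it separately [4, Prop. 4], [18].

Our proof has neither a mass estimate nor a truncation (Table I). We have not seen this shortcut in earlier work.

**TABLE I. Ingredients of the rate proofs.**

| Argument | Reduction to a finite family | Probabilistic tool |
|---|---|---|
| Original [2] | Brackets at all scales | Chaining and peeling |
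| Upper covers [3], [6] | Integrable upper functions, with a mass estimate | Markov's inequality |
| Truncated nets [4], [18] | Net on a growing region | Markov's inequality and a tail bound |
| This paper | One parameter grid | Markov's inequality |

For consistency, the classical elementary argument is that of Wald [15], which applies the strong law to local suprema of the log-likelihood. We instead combine two ideas from learning theory: the "be the leader" inequality [5], and the replacement of one observation used in stability arguments [1], [11]. The convergence hypothesis of [2] supplies the required stability. Here the gain over Wald's argument is in prerequisites rather than length.

## III. Guarantees for mixtures of experts

### A. The surrogate model

Fix $K\in\mathbb N$, and let $\mathcal N_d(\cdot;\mu,\Sigma)$ be the normal density on $\mathbb R^d$. The model of [2] is

$$h_\Psi(\eta|\theta)=\sum_{k=1}^K\gamma_k(\theta;\Psi)\,\mathcal N_d(\eta;b_k+A_k\theta,\Sigma_k),\qquad 
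\gamma_k(\theta;\Psi)=\frac{\pi_k\mathcal N_p(\theta;c_k,\Gamma_k)}{\sum_{l=1}^K\pi_l\mathcal N_p(\theta;c_l,\Gamma_l)}.$$

The parameter $\Psi=(\pi_k,c_k,\Gamma_k,b_k,A_k,\Sigma_k)_{k\le K}$ is *admissible* if $(\pi_k)$ is a probability vector and all $\Gamma_k,\Sigma_k$ are symmetric positive definite. Zero weights and repeated components are allowed. We regard $\Psi$ as a point of $\mathbb R^D$, where

$$D=K(p+d+1)(p+d+2)/2,$$

and write $|\cdot|$ for Euclidean norms. As in both theorems of [2], $\mathcal X$ is a compact set of admissible parameters.

### B. Three elementary bounds

The following lemma contains everything that we use about the model.

**Lemma 1.** *There are positive constants $M,S$, depending only on $\mathcal X$, for which the following hold for all $\Psi\in\mathcal X$.*

*(a) The function $(\Psi,z)\mapsto h_\Psi(z)$ is continuous, $0<h_\Psi\le M$, and $|\log h_\Psi(z)|\le M(1+|z|^2)$.*

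*(b) For every $\theta$, $\int_{\mathbb R^d}\sqrt{h_\Psi(\eta|\theta)}\,\mathrm d\eta\le S$.*

*(c) If $\mathbb T$ is bounded, there is $L=L(\mathcal X,\mathbb T)>0$ such that $|h_\Psi-h_{\Psi'}|\le L|\Psi-\Psi'|$ on $\mathbb T\times\mathbb R^d$, for all $\Psi'\in\mathcal X$.*

### C. Posterior consistency

Each $\Psi$ defines a posterior density

$$\pi_\Psi(\theta|\mathbf x_n)\propto h_\Psi(\eta(\mathbf x_n)|\theta)\,\pi(\theta).$$

If $\mathbb E|Z|^2<\infty$, then $\mathcal L(\Psi)=\mathbb E\log h_\Psi(Z)$ is bounded on $\mathcal X$, by Lemma 1(a). Let $\bar f$ be the true conditional density of the summary, which need not belong to the model. The Kullback–Leibler divergence $\mathrm{KL}(\Psi)=\mathbb E\log\{\bar f(Z)/h_\Psi(Z)\}$ satisfies

$$\mathrm{KL}(\Psi')=\mathrm{KL}(\Psi)+\mathcal L(\Psi)-\mathcal L(\Psi').$$

Hence every maximizer of $\mathcal L$ minimizes $\mathrm{KL}$.

**Theorem 1** (Posterior consistency; [2, Thm. 1])**.** *Let $\mathcal X$ be compact and $\mathbb E|Z|^2<\infty$. Suppose that $\hat\Psi_N$ converges almost surely, and call its limit $\Psi^*$. Then, almost surely, $\Psi^*$ minimizes $\mathrm{KL}$ over $\mathcal X$ and, for every $\mathbf x_n\in\mathbb X^n$,*

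$$\int_{\mathbb T}\big|\pi_{\hat\Psi_N}(\theta|\mathbf x_n)-\pi_{\Psi^*}(\theta|\mathbf x_n)\big|\,\lambda(\mathrm d\theta)\underset{N\to\infty}{\longrightarrow}0.$$

The minimizer need not be unique, and $\Psi^*$ may be random. The further compactness hypothesis on $\Phi$ in [2] is not needed. The proof is in the Appendix, where Remark 1 also covers maximizers that are chosen path by path.

### D. Convergence rates

Now suppose that the model is well specified, so that $\bar f=h_0:=h_{\Psi^0}$ for some $\Psi^0\in\mathcal X$. This includes a true mixture with $K^0<K$ components. For densities $f,g$ on $\mathbb R^d$, put

$$\mathrm{He}^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2=1-\int\sqrt{fg},$$

and define

$$H^2(\Psi)=\mathbb E_\Pi\big[\mathrm{He}^2\big(h_\Psi(\cdot|\theta),h_0(\cdot|\theta)\big)\big].$$

**Theorem 2** (Conditional density estimation; [2, Thm. 2])**.** *Let $\mathcal X$ be compact, $\mathbb T$ bounded, and the model well specified. There is a constant $C_2=C_2(\mathcal X,\mathbb T)$ such that, for all $N\ge1$ and $t\ge0$,*

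$$\mathbb P\big(H^2(\hat\Psi_N)>t\big)\le C_2N^{2D}e^{-Nt}.\tag{2}$$

*In particular, for any $C_3>0$ and $C_1=\sqrt{2D+C_3}$,*

$$\mathbb P\Big(\mathbb E_\Pi\big[\mathrm{He}\big(h_{\hat\Psi_N}(\cdot|\theta),h_0(\cdot|\theta)\big)\big]>C_1\sqrt{\log N/N}\Big)\le C_2N^{-C_3}.\tag{3}$$

The proof is in the Appendix. Two points in the statement of [2] call for comment.

First, the rate is printed there as $(\log N/N)^{-1/2}$. The proof in [2] concerns the exponent $+1/2$, as in (3), which is the stronger claim.

Second, the constants are called universal there. Ours do not depend on $N$, $\Psi^0$, $K^0$ or the prior on $\mathbb T$. Section IV-B shows that some dependence on the model is unavoidable.

## IV. Illustrations

### A. Scale family example

This example shows that the proof of Theorem 2 does not construct an upper cover implicitly. That proof uses only boundedness of $\mathcal X$, property (c), and property (b) for $h_0$ alone.

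Let $\varphi$ be the standard normal density on $\mathbb R$, and take $h_s(\eta)=s\varphi(s\eta)$ for $s\in(0,1]$. The derivative

$$\partial_sh_s(\eta)=(1-s^2\eta^2)\varphi(s\eta)$$

is bounded, and each $\sqrt{h_s}$ is integrable. The proof therefore applies unchanged, with $C_2$ depending on the true $s$.

However, $\sup_sh_s(\eta)\ge\varphi(1)/|\eta|$ for $|\eta|\ge1$. Thus no finite family of integrable functions covers this model from above.

### B. Growing dimension example

Take $K=1$, $A_1=0$, $\Sigma_1=I$, fixed gating parameters, and $b_1\in[-1,1]^d$ with true value $0$. The MCLE $\hat b$ is the sample mean, clipped coordinatewise to $[-1,1]$. Its coordinates are independent, with a common nondegenerate law. For fixed $N$, it follows that

$$\mathrm{He}^2=1-\exp(-|\hat b|^2/8)\longrightarrow1$$

in probability as $d\to\infty$. If (3) held with absolute constants, we could fix $N$ so that both its threshold and its right-hand side were below $1/2$. This is a contradiction for large $d$.

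## V. Conclusion

Both guarantees of [2] follow from three elementary bounds on Gaussian mixtures, together with Markov's inequality and dominated convergence. In the rate proof, integrability of $\sqrt{h_0}$ replaces all control of the tails of the fitted densities. As in [2], the results concern the exact maximizer (1), rather than a numerical approximation of it.

## VI. Appendix

*Proof of Lemma 1.* On a compact set of admissible parameters, all entries are bounded and the covariance eigenvalues lie in a compact subinterval of $(0,\infty)$.

(a) The denominator of the gates is positive, which gives continuity. Each expert $\mathcal N_d(\eta;b_k+A_k\theta,\Sigma_k)$ satisfies the stated bounds, and $h_\Psi$ lies between the smallest and the largest expert.

(b) We have $\sqrt{h_\Psi}\le\sum_k\sqrt{\mathcal N_d(\cdot;b_k+A_k\theta,\Sigma_k)}$. By an affine change of variables, the $k$th term has integral $(\det\Sigma_k)^{1/4}\int\sqrt{\mathcal N_d(\cdot;0,I)}$, which is bounded on $\mathcal X$.

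(c) The convex hull of $\mathcal X$ is compact and admissible, so it suffices to bound $\nabla_\Psi h_\Psi$ there. The gates and means are smooth in $(\Psi,\theta)$, so their derivatives are bounded for $\theta\in\overline{\mathbb T}$. With $v=\Sigma^{-1}(\eta-\mu)$, the derivatives of $\mathcal N_d(\eta;\mu,\Sigma)$ in $\mu$ and $\Sigma$ are

$$v\,\mathcal N_d\qquad\text{and}\qquad\tfrac12(vv^\top-\Sigma^{-1})\,\mathcal N_d.$$

These, and $\mathcal N_d$ itself, are bounded because $(1+r^2)e^{-cr^2}$ is bounded for $c>0$. The product rule gives the claim. □

*Proof of Theorem 1.* Write $\ell(\Psi,z)=\log h_\Psi(z)$. All expectations below are finite, by Lemma 1(a). Let

$$V_N=\max_{\Psi\in\mathcal X}\sum_{j\le N}\ell(\Psi,Z_j),\qquad V_0=0.$$

Since $\hat\Psi_j$ attains $V_j$ and is a candidate for $V_{j-1}$, we have $V_j-V_{j-1}\le\ell(\hat\Psi_j,Z_j)$. Summing and taking expectations gives

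$$\sup_{\mathcal X}\mathcal L\le\frac{\mathbb EV_N}{N}\le\frac1N\sum_{j=1}^N\mathbb E\,\ell(\hat\Psi_j,Z_j).\tag{4}$$

For $j\ge2$, let $\tilde\Psi_j$ be the estimator computed from $(Z_1,\dots,Z_{j-1},Z)$. The triples $(\hat\Psi_{j-1},\tilde\Psi_j,Z)$ and $(\hat\Psi_{j-1},\hat\Psi_j,Z_j)$ have the same law. Since $\hat\Psi_j-\hat\Psi_{j-1}\to0$ almost surely, we get $\tilde\Psi_j-\hat\Psi_{j-1}\to0$ in probability. Hence $\tilde\Psi_j\to\Psi^*$ in probability.

Continuity of $\ell$ and dominated convergence, with the bound $M(1+|Z|^2)$, now give

$$\mathbb E\,\ell(\hat\Psi_j,Z_j)=\mathbb E\,\ell(\tilde\Psi_j,Z)\longrightarrow\mathbb E\,\ell(\Psi^*,Z)=\mathbb E\,\mathcal L(\Psi^*).$$

The last equality holds because $\Psi^*$ is independent of $Z$. By (4), $\sup\mathcal L\le\mathbb E\,\mathcal L(\Psi^*)$. Since $\Psi^*\in\mathcal X$, this forces $\mathcal L(\Psi^*)=\sup\mathcal L$ almost surely, so $\Psi^*$ minimizes $\mathrm{KL}$.

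Finally, fix a sample path on which $\hat\Psi_N\to\Psi^*$, and any $\mathbf x_n$. The functions $u_N=h_{\hat\Psi_N}(\eta(\mathbf x_n)|\cdot)$ are bounded by $M$ and converge pointwise to $u=h_{\Psi^*}(\eta(\mathbf x_n)|\cdot)>0$. They therefore converge in $L^1(\Pi)$. In that norm, the integral in the theorem is

$$\left\|\frac{u_N}{\|u_N\|}-\frac{u}{\|u\|}\right\|\le\frac{2\|u_N-u\|}{\|u\|}\longrightarrow0.\qquad\square$$

*Proof of Theorem 2.* Since $h_0$ is the true conditional density, the definition of $H$ and Lemma 1(b) give

$$\mathbb E\sqrt{\frac{h_\Psi(Z)}{h_0(Z)}}=1-H^2(\Psi),\qquad \mathbb E\frac1{\sqrt{h_0(Z)}}=\mathbb E_\Pi\int\sqrt{h_0(\eta|\theta)}\,\mathrm d\eta\le S.\tag{5}$$

Let $B=\{\Psi\in\mathcal X:H^2(\Psi)>t\}$. Choose a positive integer $R$ such that $\mathcal X$ lies in a cube of diameter $R/(LS^2)$, and cut this cube into $(RN^2)^D$ equal subcubes. From each subcube that meets $B$, select one point of $B$. Call the resulting nonrandom set $F$.

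Suppose that $\hat\Psi_N\in B$. Then some $\Psi\in F$ lies within $1/(LS^2N^2)$ of it, so $h_{\hat\Psi_N}\le h_\Psi+(SN)^{-2}$ by Lemma 1(c). By (1) and $\sqrt{a+b}\le\sqrt a+\sqrt b$,

$$1\le\prod_{j=1}^N\sqrt{\frac{h_{\hat\Psi_N}(Z_j)}{h_0(Z_j)}}\le\prod_{j=1}^N\frac{\sqrt{h_\Psi(Z_j)}+(SN)^{-1}}{\sqrt{h_0(Z_j)}}=:W_\Psi.$$

For each fixed $\Psi\in F$, the factors of $W_\Psi$ are positive and independent. By (5), each has mean at most $1-t+1/N\le e^{-t+1/N}$. Markov's inequality gives

$$\mathbb P(\hat\Psi_N\in B)\le\sum_{\Psi\in F}\mathbb EW_\Psi\le(RN^2)^De^{1-Nt}.$$

This is (2), with $C_2=eR^D$. To obtain (3), take $t=(2D+C_3)\log N/N$ and note that $\mathbb E_\Pi[\mathrm{He}]\le H$, by Jensen's inequality. □

**Remark 1** (Maximizers chosen path by path)**.** The proof of Theorem 1 treats the MCLE as a measurable function of the sample. For arbitrary choices of maximizers, Wald's argument [15] identifies the limit instead.

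Let $\Psi^\circ$ maximize $\mathcal L$, which is continuous by Lemma 1(a). For $U$ in a countable base of nonempty open subsets of $\mathcal X$, put $\ell_U=\sup_{\Psi\in U}\ell(\Psi,\cdot)$. These functions are lower semicontinuous and integrable. Outside one null set, the ordinary strong law holds for $\ell(\Psi^\circ,\cdot)$ and for every $\ell_U$.

If $U$ contains a limit point $\Psi^*$ of the maximizers, then $\sum_{j\le N}\ell(\Psi^\circ,Z_j)\le\sum_{j\le N}\ell_U(Z_j)$ for infinitely many $N$. Thus $\mathcal L(\Psi^\circ)\le\mathbb E\,\ell_U(Z)$. Shrinking $U$ to $\Psi^*$ gives $\mathcal L(\Psi^\circ)\le\mathcal L(\Psi^*)$, by dominated convergence. The last paragraph of the proof of Theorem 1 then applies on every path where the maximizers converge.
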